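\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{How many positive definite solves does a complex system with an indefinite matrix term need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-harmonic problems lead to nonsingular matrices $A=W_1-W_2+iT$ with $W_1,W_2,T$ real symmetric positive semidefinite. Such systems are often reduced to a sequence of symmetric positive definite (spd) solves. We determine how many solves are needed, up to an absolute constant. Let $\kappa\ge2$ bound the norm of $A^{-1}$ relative to $W_1+W_2$, let $W_1-W_2$ have at most $\nu\ge1$ negative eigenvalues, and let $L=\ln(1/\varepsilon)$ for a sufficiently small residual tolerance $\varepsilon$. For $m$ right-hand sides the worst-case number of solves has order
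\[
\min\bigl\{\kappa mL,\ \sqrt{\kappa mL\,(\nu+mL)}\bigr\}.
\]
The upper bound is attained in exact arithmetic by a block GMRES method with one spectrally equivalent spd preconditioner and no inner iterations. It follows from a residual estimate for non-normal matrices in terms of the inertia of the Hermitian part. The lower bound holds, in large enough dimension, for all deterministic methods that access the matrices through products and exact solves with spd linear combinations. For positive definite $T$ we also show that the splitting iteration of Axelsson, Pourbagher and Salkuyeh converges uniformly, in its natural norm, exactly when the parallel sum of $W_1+T$ and $W_2+T$ is bounded relative to $T$.
\end{abstract}

\section{Introduction}\label{sec1}

The amplitude of a time-harmonic solution $u=xe^{i\omega t}$ of the damped vibration problem $M\ddot u+D\dot u+Ku=be^{i\omega t}$ satisfies $(K-\omega^2M+i\omega D)x=b$. This system, like discretized Helmholtz and Maxwell equations, has the form
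\begin{equation}\label{sys}
Ax:=(W+iT)x=b,\qquad W=W_1-W_2 .
\end{equation}
We assume that $W_1,W_2,T$ are real symmetric positive semidefinite matrices of order $n$ and that $A$ is nonsingular.

If $W$ is itself semidefinite, the PRESB and PMHSS methods \cite{AK,ANA,BBC} reduce (\ref{sys}) to solves with the spd matrix $W+T$. Their convergence factors are bounded away from one independently of the matrices. An equally robust reduction for indefinite $W$ has been sought in many papers; see \cite{MS} for a recent account. Axelsson, Pourbagher and Salkuyeh \cite{APS} take $W_1,W_2,T$ to be spd and alternate between two splittings, with an inner PRESB iteration in each half step. Put
\[
\mu=\min_{j=1,2}\|T^{-1/2}W_jT^{-1/2}\|,\qquad L=\ln(1/\varepsilon).
\]
For $\mu\ge1$ their estimates give $O(\mu^2L)$ outer steps without a parameter and $O(\mu L)$ steps with a tuned one. Field-of-values estimates \cite{BGT} also give counts that are linear in a condition number, and the shifted HSS method of \cite{CKH} uses a number of steps proportional to the wave number. This leaves open when the splitting is robust, whether any reduction to spd solves can be robust, and what the least possible cost is.

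We answer these questions. For the first, $\mu$ must be replaced by a parallel sum, which can stay bounded while $\mu\to\infty$ (Theorem~\ref{thm1}). For the other two, let $\kappa\ge2$ be a number with
\begin{equation}\label{kappa}
\|S^{1/2}A^{-1}S^{1/2}\|\le\kappa,\qquad S=W_1+W_2 .
\end{equation}
Here $T$ may be singular. In the setting of \cite{APS} one can take $\kappa=7+4\mu$. Given $b_1,\dots,b_m$, we ask for vectors $x_j$ with
\begin{equation}\label{goal}
\|b_j-Ax_j\|_{H^{-1}}\le\varepsilon\|b_j\|_{H^{-1}}\quad(j=1,\dots,m),\qquad H=S+\kappa T .
\end{equation}
Suppose that $W$ has at most $\nu$ negative eigenvalues, and define
\begin{equation}\label{law}
\cN(t)=\min\bigl\{\kappa t,\ \sqrt{\kappa t(\nu+t)}\bigr\}.
\end{equation}
Then $O(\cN(mL))$ spd solves suffice, and they may be replaced by a spectrally equivalent preconditioner (Theorem~\ref{thm3}). For $\nu\ge1$ and small $\varepsilon$, no deterministic method based on products and spd solves can improve on this in the worst case by more than a constant factor (Theorem~\ref{thm4}).

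Thus one negative eigenvalue already rules out a robust reduction, since it forces order $\sqrt\kappa L$ solves per right-hand side. Further negative eigenvalues do not change this order until there are about $L$ of them per right-hand side. After that the cost grows as $\sqrt\nu$. The order $\kappa L$ of the earlier estimates is necessary only when $\nu/m$ reaches order $\kappa L$.

The closest earlier upper bounds treat the exceptional eigenvalues as outliers or as a low-rank perturbation \cite{AL,CIKM,CSE,MGSS}, or compute their invariant subspace \cite{MM}. These arguments pay for each such eigenvalue separately, so their cost is at least linear in $\nu$. For methods that use only matrix--vector products, sharp bounds are known in terms of the condition number \cite{Nem,DEM,Sha} and, for normal matrices, an angular gap in the spectrum \cite{CEMMU}. The recent ones cover randomized methods, which ours does not. They do not allow solves or restrict the inertia of an indefinite matrix, and they concern one right-hand side. An inexact preconditioner makes (\ref{sys}) non-normal, so our upper bound cannot be obtained from polynomial approximation on the spectrum alone.

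We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_F^2=x^*Fx$. The Loewner order is $\preceq$, the number of negative eigenvalues is $n_-(\cdot)$, and $s_1\ge s_2\ge\cdots$ are singular values. Arithmetic is exact, and the constants have not been optimized.

Section~\ref{sec2} treats the splitting methods. Sections~\ref{sec3} and~\ref{sec4} contain the upper and lower bounds. Examples and conclusions follow in Sections~\ref{sec5} and~\ref{sec6}.

\section{Matrix splitting methods}\label{sec2}

In this section $T$ is spd and $\widehat W_j=T^{-1/2}W_jT^{-1/2}$. Method III of \cite{APS}, with parameter $\alpha\ge1$, is
\[
\left\{\begin{aligned}
(\alpha T+iW_2)x^{(k+1/2)}&=((\alpha-1)T+iW_1)x^{(k)}-ib,\\
(\alpha T-iW_1)x^{(k+1)}&=((\alpha-1)T-iW_2)x^{(k+1/2)}-ib .
\end{aligned}\right.
\]
For $\alpha=1$ it gives Methods I and II, up to the order of the half steps. Put $\beta=2\alpha-1$ and
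\[
G_1=(\alpha I-i\widehat W_1)^{-1},\qquad G_2=(\alpha I+i\widehat W_2)^{-1},\qquad C_j=\beta G_j-I .
\]
Each step multiplies the transformed error $G_1^{-1}T^{1/2}(x^{(k)}-x)$ by $C=C_2C_1$. We call the method \emph{robust} on a family of systems if there is a fixed $k$ such that every member admits an $\alpha$ with $\|C^k\|\le1/2$.

The parallel sum \cite{AD} of spd matrices is $X:Y=(X^{-1}+Y^{-1})^{-1}$. Let $\kappa_*$ be the least number such that
\[
(W_1+T):(W_2+T)\preceq\kappa_*T .
\]
Equivalently, $1/\kappa_*$ is the smallest eigenvalue of $(I+\widehat W_1)^{-1}+(I+\widehat W_2)^{-1}$. Hence $\kappa_*\le1+\mu$. For $T=I$, $W_1=\operatorname{diag}(t,1)$ and $W_2=\operatorname{diag}(1,t)$ with $t\ge1$, we have $\mu=t$ but $\kappa_*\le2$.

\begin{theorem}\label{thm1}
If $T$ is spd, then for all $\alpha\ge1$ and $k\ge1$,
\[
1-4k\kappa_*^{-1/3}\le\|C^k\|\le\Bigl(1-\frac{\alpha}{12\kappa_*(\alpha^2+4\kappa_*)}\Bigr)^{k/2}.
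\]
Hence the method is robust on a family if and only if $\kappa_*$ is bounded on it, and then $\alpha=1$ suffices.
\end{theorem}

\begin{proof}
The spectral theorem gives $\|v\|^2-\|C_jv\|^2=\beta\|G_jv\|^2$. Let $\|v\|=1$ and $u=C_1v$. Since $v=\beta G_1v-u$ and $\beta\|G_2\|\le2$, we have $\|G_2v\|\le2\|G_1v\|+\|G_2u\|$. Therefore
\[
1-\|Cv\|^2=\beta\bigl(\|G_1v\|^2+\|G_2u\|^2\bigr)\ge\frac\alpha6\bigl(\|G_1v\|^2+\|G_2v\|^2\bigr).
\]
By considering $t\ge4\kappa_*$ and $0\le t<4\kappa_*$ separately, we see that
\[
\frac1{1+t}\le\frac1{4\kappa_*}+\frac{\alpha^2+4\kappa_*}{\alpha^2+t^2}.
\]
Apply this to $\widehat W_1$ and $\widehat W_2$ and add. The result is
\[
\frac1{2\kappa_*}\le(\alpha^2+4\kappa_*)\bigl(\|G_1v\|^2+\|G_2v\|^2\bigr),
\]
which proves the upper bound.

Now let $v$ be a unit eigenvector for the eigenvalue $1/\kappa_*$ above. We have $\beta^2/(\alpha^2+t^2)\le8\alpha/(1+t)$ for $t\ge0$, and $Cv-v=\beta C_2G_1v-\beta G_2v$. It follows that $\|Cv-v\|\le4\sqrt{\alpha/\kappa_*}$. As $C$ is a contraction, $\|C^k\|\ge1-4k\sqrt{\alpha/\kappa_*}$. All singular values of $C_j$ are at least $1-1/\alpha$, so also $\|C^k\|\ge1-2k/\alpha$. Use the first bound if $\alpha\le\kappa_*^{1/3}$ and the second otherwise.
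\end{proof}

The parallel sum also controls the quantity in (\ref{kappa}).

\begin{lemma}\label{lem1}
If $T$ is spd, then (\ref{kappa}) holds with $\kappa=3+4\kappa_*$.
\end{lemma}

\begin{proof}
Let $F=S+2T$. Then
\[
4\,\bigl((W_1+T):(W_2+T)\bigr)=(F+W)F^{-1}(F-W)=F-WF^{-1}W .
\]
Let $\|x\|_F=1$ and $\rho=\|Ax\|_{F^{-1}}$. We have $x^*Tx=\im x^*Ax\le\rho$ and $\|Tx\|_{F^{-1}}^2\le\rho/2$. Thus
\[
1\le\|Wx\|_{F^{-1}}^2+4\kappa_*x^*Tx\le2\rho^2+\rho+4\kappa_*\rho ,
\]
so $\rho\ge1/(3+4\kappa_*)$. Since $S\preceq F$, the claim follows.
\end{proof}

\section{A method without inner iterations}\label{sec3}

From now on $T$ may be singular. We precondition with an approximation of $H=S+\kappa T$. The large weight on $T$ makes the skew-Hermitian part of the preconditioned matrix small. The next lemma shows that this weight costs at most a factor of two in the bound on the inverse.

\begin{lemma}\label{lem2}
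Under (\ref{kappa}), $H$ is spd and $\|H^{1/2}A^{-1}H^{1/2}\|\le2\kappa$.
\end{lemma}

\begin{proof}
If $Hx=0$, then $W_1x=W_2x=Tx=0$, so $x=0$. For any matrix $E$ and $x=A^{-1}Ev$ we have $x^*Tx=\im x^*Ev$. Hence
\[
\|T^{1/2}A^{-1}E\|^2\le\|E^*A^{-1}E\| .
\]
This gives $\|T^{1/2}A^{-1}T^{1/2}\|\le1$ and $\|T^{1/2}A^{-1}S^{1/2}\|\le\sqrt\kappa$. By transposition, $\|S^{1/2}A^{-1}T^{1/2}\|\le\sqrt\kappa$. Write $H=FF^*$ with $F=[S^{1/2},\sqrt\kappa\,T^{1/2}]$. Each of the four blocks of $F^*A^{-1}F$ has norm at most $\kappa$, and $\|H^{1/2}A^{-1}H^{1/2}\|=\|F^*A^{-1}F\|$.
\end{proof}

Our residual estimate is first proved at a distance $d$ below the real axis, where each negative eigenvalue costs only a constant factor. The following lemma carries it back to the origin.

\begin{lemma}\label{lem3}
Let $0<\sigma\le d$ and $\eta\in\mathbb R$, and let $l\ge1$ and $p\ge0$ be integers. Suppose that a rational function $f$ satisfies
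\begin{align}
|f(z)|&\le2^l &&\text{for } |z|\le\sigma/2,\label{f1}\\
|f(z)|&\le(2|z|/|\im z|)^l &&\text{for } \im z<0,\label{f2}\\
|f(z)|&\le e^{-\eta}(|z|/d)^{l+p} &&\text{for } \im z=-d,\ \re z\le0.\label{f3}
\end{align}
Then $|f(0)|\le4^l\exp\bigl(-\sigma(\eta-8p)/(48d)\bigr)$.
\end{lemma}

\begin{proof}
By (\ref{f1}) we may assume $\eta>0$. Put
\[
\phi(z)=f(z)\Bigl(\frac{\sigma}{16z}\Bigr)^l\Bigl(\frac d{d+iz}\Bigr)^p,\qquad
\psi(z)=\phi(z)\,\overline{\phi(-\bar z)} .
\]
In the strip $-d\le\im z\le-\sigma/8$ we have $|d+iz|\ge\max\{d,|z|\}$. So $|\phi|\le1$ in the strip, and $|\phi|\le e^{-\eta}$ on the left half of its lower edge. Hence the analytic function $\psi$ satisfies $|\psi|\le1$ in the strip and $|\psi|\le e^{-\eta}$ on the whole lower edge. The three lines theorem gives $|\psi|\le e^{-\eta\sigma/(8d)}$ on the arc
\[
\Gamma=\{z:\ |z|=\sigma/2,\ \im z\le-\sigma/4\}.
\]
This arc is invariant under $z\mapsto-\bar z$, and $|f|\le8^le^{p\sigma/(2d)}|\phi|$ on it. The mean of $\ln|f|$ over $\Gamma$ is therefore at most $l\ln8-\sigma(\eta-8p)/(16d)$. The arc is one third of the circle, and $\ln|f|\le l\ln2$ on the rest. Since $\ln|f|$ is subharmonic in the disc, the result follows.
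\end{proof}

Block GMRES for $AX=B$ with zero initial guess produces the residuals $R_k=(I-\Pi_k)B$. Here $\Pi_k$ is the orthogonal projector onto the range of $[AB,\dots,A^kB]$. For one column this is GMRES \cite{SS}. In the next theorem $W$ and $T$ are Hermitian matrices that need not commute, and $A$ need not be diagonalizable. We use a perturbation determinant to remove poles of the resolvent, a classical device; see \cite{Nev} for its use in the theory of iterations.

\begin{theorem}\label{thm2}
Let $A=W+iT$ with $W,T$ Hermitian, and let $0<\sigma\le y\le1$. Assume that
\[
\|W\|\le1,\qquad 0\preceq T\preceq yI,\qquad\|A^{-1}\|\le1/\sigma .
\]
Let $q=n_-(W+yI)$, and let $B$ have $m$ columns and $\|B\|\le1$. Then, for $k\ge0$ and $1\le l\le m$,
\begin{equation}\label{main}
s_l(R_k)\le5\exp\Bigl(-\frac{\sigma}{960\,y}\Bigl(k\sqrt y-\frac{23q}{l}\Bigr)\Bigr).
\end{equation}
\end{theorem}

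\begin{proof}
Assume $s_l(R_k)>0$. Let $Y$ and $V$ contain the first $l$ left and right singular vectors of $R_k$, and put
\[
f(z)=\det\bigl(Y^*A(A-zI)^{-1}BV\bigr).
\]
The columns of $Y$ lie in the range of $R_k$, so $Y^*A^jB=0$ for $1\le j\le k$. This and the Neumann series give
\begin{equation}\label{zero}
f(0)=s_1(R_k)\cdots s_l(R_k),\qquad f(z)=O(|z|^{-lk})\quad(z\to\infty).
\end{equation}
The identity $A(A-zI)^{-1}=(I-zA^{-1})^{-1}$ gives (\ref{f1}). Since $T\succeq0$, we have $\|(A-zI)^{-1}\|\le1/|\im z|$ for $\im z<0$, which gives (\ref{f2}). It remains to establish (\ref{f3}).

Let the columns of $Q$ be orthonormal eigenvectors of $W$ for its $q$ eigenvalues below $-y$. Define
\[
W_0=(I-2QQ^*)W,\qquad A_0=W_0+iT,\qquad F=2Q^*W .
\]
Then $A=A_0+QF$. The matrix $W_0$ is Hermitian with spectrum in $[-y,1]$, and $\|W_0v\|=\|Wv\|$ for all $v$. Consider the exterior of an ellipse,
\[
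\Omega=\{z:\ |z|+|z-1|\ge1+6y\}.
\]
Its points have distance at least $3y$ from $[0,1]$, and so at least $2y$ from the spectrum of $W_0$. Thus $G=(A_0-zI)^{-1}$ exists on $\Omega$ and $\|G\|\le1/y$. From $W_0G=I+(zI-iT)G$ and $|z|\ge3y$ we obtain
\begin{equation}\label{rel}
\|WG\|\le2+\frac{|z|}y,\qquad\|FG\|\le\frac{10|z|}{3y},\qquad\|AG\|\le\frac{2|z|}y .
\end{equation}

Let $\Delta(z)=\det(I+FGQ)=\det(A-zI)/\det(A_0-zI)$. The Woodbury formula and a Schur complement give
\[
h(z):=\Delta(z)f(z)=\det\begin{pmatrix}Y^*AGBV&Y^*AGQ\\ FGBV&I+FGQ\end{pmatrix}.
\]
Hence $h$ is analytic on $\Omega$. By (\ref{rel}) and $\|[BV,Q]\|\le\sqrt2$, the displayed matrix has norm at most
\[
1+\sqrt2\,\sqrt{4+100/9}\;|z|/y\le6|z|/y .
\]
Therefore $|h(z)|\le(6|z|/y)^{l+q}$ on $\Omega$.

Let $\Psi$ map the complement of $[0,1]$ conformally onto the exterior of the unit disc, fixing $\infty$. The function $g=\ln|\Psi|$ satisfies $\cosh g(z)=|z|+|z-1|$. On $\partial\Omega$ it equals $g_0=2\operatorname{arsinh}\sqrt{3y}$. By (\ref{zero}) and $\Delta(\infty)=1$, the function $h(z)z^{-l-q}\Psi(z)^{lk}$ is bounded at infinity. The maximum principle yields
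\[
|h(z)|\le(6|z|/y)^{l+q}\,e^{-lk(g(z)-g_0)}\qquad(z\in\Omega).
\]

Now put $d=20y$, and let $\im z=-d$ and $\re z\le0$. Then $\cosh g(z)\ge1+20y$. Since $y\le1$,
\[
g(z)-g_0\ge2\sqrt y\int_{\sqrt3}^{\sqrt{10}}\frac{dt}{\sqrt{1+yt^2}}\ge\sqrt y .
\]
At the same points,
\[
\|F(A-zI)^{-1}\|\le2\bigl(1+(|z|+y)/d\bigr)\le5|z|/d .
\]
So $1/\Delta(z)=\det(I-F(A-zI)^{-1}Q)$ has modulus at most $(6|z|/d)^q$. We conclude that
\[
|f(z)|\le120^l\,720^q\,(|z|/d)^{l+2q}\,e^{-lk\sqrt y}.
\]
Thus (\ref{f3}) holds with $p=2q$ and $\eta=lk\sqrt y-5l-7q$. Lemma~\ref{lem3} gives
\[
s_l(R_k)^l\le f(0)\le4^l\exp\Bigl(-\frac{\sigma}{960y}\bigl(lk\sqrt y-5l-23q\bigr)\Bigr).
\]
Take $l$th roots and use $4e^{5/960}<5$.
\end{proof}

In particular, for every $t>0$,
\begin{equation}\label{use}
q\le\frac{y\,l\,t}{\sigma}\quad\text{and}\quad k\ge\frac{1000\,t\sqrt y}{\sigma}
\qquad\Longrightarrow\qquad s_l(R_k)\le5e^{-t}.
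\end{equation}
All but $l-1$ directions of the block thus obey the bound for a single system with $q/l$ negative eigenvalues. This suggests solving half of the directions at a time. Selecting directions by the singular values of the residual is a known technique \cite{RS}.

Return to (\ref{sys}), and let $P$ be an spd matrix with
\begin{equation}\label{prec}
H\preceq P\preceq\chi H .
\end{equation}
For instance, $P^{-1}$ may be one symmetric multigrid cycle for $H$. Put $\widetilde A=P^{-1/2}AP^{-1/2}$, and let the columns of $B_0$ be an orthonormal basis for the span of the vectors $P^{-1/2}b_1,\dots,P^{-1/2}b_m$.

\medskip\noindent\textbf{Halving method.} For $j=0,1,\dots$, while $B_j$ has $m_j\ge1$ columns, do the following.
\begin{enumerate}
\item Set $l=\lfloor m_j/2\rfloor+1$ and $\varepsilon_j=2^{-j-1}\varepsilon/\sqrt\chi$.
\item Apply block GMRES to $\widetilde AX=B_j$ until the residual satisfies $s_l(R)\le\varepsilon_j$.
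\item Split the right singular vectors of $R$ as $[V_1,V_2]$, where $V_1$ holds the first $l-1$. Keep $XV_2$ as the solution for $B_jV_2$, and set $B_{j+1}=B_jV_1$.
\end{enumerate}
The blocks $B_jV_2$ together form an orthonormal basis of the range of $B_0$, so the required solutions are obtained by linear combination. For $m=1$ the method is preconditioned GMRES. As usual, the square roots are avoided by working in the $P^{-1}$ inner product. A step costs one application of $P^{-1}$ and one product with $A$ per column. The method does not use $\nu$.

\begin{theorem}\label{thm3}
Assume (\ref{kappa}), (\ref{prec}) and $n_-(W)\le\nu$. Let $0<\varepsilon<1$ and $L'=\ln(10\sqrt\chi/\varepsilon)$. The halving method achieves (\ref{goal}) with at most $c_0\,\chi\,\cN(mL')$ applications of $P^{-1}$ and products with $A$, where $c_0$ is an absolute constant.
\end{theorem}

\begin{proof}
A unit vector in the range of $B_0$ is left with a residual of norm at most $\sum_j\varepsilon_j\le\varepsilon/\sqrt\chi$. Together with (\ref{prec}), this gives (\ref{goal}).

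Write $\widetilde A=\widetilde W+i\widetilde T$. Since $-H\preceq W\preceq H$ and $\kappa T\preceq H$, we have $\|\widetilde W\|\le1$ and $0\preceq\widetilde T\preceq I/\kappa$. By Lemma~\ref{lem2} we may take $\sigma=1/(2\chi\kappa)$. By Sylvester's law of inertia, $n_-(\widetilde W)\le\nu$.

At stage $j$ put
\[
t=(j+1)L',\qquad y=\min\Bigl\{1,\ \frac1\kappa\Bigl(1+\frac{\nu}{m_jt}\Bigr)\Bigr\}.
\]
Then $5e^{-t}\le\varepsilon_j$, and Theorem~\ref{thm2} applies to $\widetilde A$. If $y=1$, then $q=0$. Otherwise $q\le\nu\le\kappa y\,m_jt\le y\,l\,t/\sigma$, because $m_j\le2l$. By (\ref{use}) the stage costs at most
\[
m_j\bigl\lceil2000\chi\kappa t\sqrt y\,\bigr\rceil\le2001\,\chi\,\cN(m_jt)
\]
applications. Now $m_jt\le\theta_jmL'$ with $\theta_j=(j+1)2^{-j}\le1$. The function $\cN$ is increasing, and $\cN(\theta_jmL')\le\sqrt{\theta_j}\,\cN(mL')$ by (\ref{law}). The series $\sum_j\sqrt{\theta_j}$ converges. Forming $B_0$ costs a further $m\le\cN(mL')$ applications.
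\end{proof}

\section{A lower bound}\label{sec4}

Consider a deterministic method that is given $\kappa,\nu,\varepsilon$ and all the right-hand sides. It repeatedly chooses a real vector $v$ and a real combination $F=c_1W_1+c_2W_2+c_3T$. It then requests the \emph{product} $Fv$ or the \emph{solve} $F^{-1}v$. A solve is refused if $F$ is not spd. The choices may depend on all earlier answers, $v$ need not lie in a Krylov space, and all other work is free. A complex vector counts as two real ones.

This model includes the methods of \cite{APS} with their inner PRESB iterations and any Krylov acceleration. It also includes the halving method with $P=H$.

\begin{theorem}\label{thm4}
Let $\kappa\ge2$, $\nu\ge1$, $m\ge1$ and $L=\ln(1/\varepsilon)\ge12$. Consider a method as above that uses at most $N$ solves and $N_0$ products, and let $n\ge2(N+N_0)+11m+2$. Suppose that it achieves (\ref{goal}) for all right-hand sides and all systems of order $n$ that satisfy (\ref{kappa}) and $n_-(W)\le\nu$. Then
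\[
N\ge\frac{\cN(mL)}{51}-3m .
\]
This remains true if the systems are restricted to $T=I$, $W_2=\frac\kappa3I$, $W_1$ spd and real right-hand sides.
\end{theorem}

The bound does not depend on $N_0$. Since $\cN(mL)\ge mL\sqrt\kappa$, it is at least $\cN(mL)/102$ once $L\sqrt\kappa\ge306$.

We choose the matrix in response to the requests, as in Nemirovsky's argument \cite{Nem}. The requests are answered by an operator with continuous negative spectrum. Afterwards this operator is compressed to the subspace that the method has seen. The main point is that the compression has few negative eigenvalues.

Let $U$ be the forward shift on $\mathcal H=\ell^2(\mathbb N_0;\mathbb R^m)$, and let $E$ embed $\mathbb R^m$ as the first entry. Then $U^TU=I$, $UU^T=I-EE^T$ and $U^TE=0$. For $a\ge0$ and $\Lambda>0$ put
\[
J=\Lambda(2I-U-U^T)-aI .
\]
For $\lambda$ outside the spectrum $[-a,4\Lambda-a]$, define $\zeta=\zeta(\lambda)$ by $\lambda=\Lambda(2-\zeta-1/\zeta)-a$ and $|\zeta|<1$. Then
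\begin{equation}\label{fac}
J-\lambda I=\frac\Lambda\zeta(I-\zeta U^T)(I-\zeta U).
\end{equation}
To every $\zeta$ in the unit disc we attach $w=2\sqrt\Lambda\,(1-\zeta)/(1+\zeta)$, which has $\re w>0$. For $\zeta=\zeta(\lambda)$ we write $w(\lambda)$, and a calculation gives
\begin{equation}\label{w}
\frac1{w(\lambda)^2}=\frac1{4\Lambda}-\frac1{\lambda+a}.
\end{equation}

Call a finite-dimensional subspace $\cK\subset\mathcal H$ \emph{admissible} if it contains the range of $E$ and is invariant under $U^T$. Let $\zeta_1,\zeta_2,\dots$ be the eigenvalues of $Z=U^T|_\cK$, with multiplicity. They lie in the open unit disc, since the powers of $U^T$ tend strongly to zero. We call the attached numbers $w_1,w_2,\dots$ the \emph{nodes} of $\cK$. Let $J_\cK$ be the compression of $J$ to $\cK$. Spaces are complexified where necessary.

\begin{lemma}\label{lem4}
Let $\cK$ be admissible.
\begin{enumerate}
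\item[(i)] Let $v\in\cK$, and let $x=Jv$ or $x=(J-\lambda I)^{-1}v$ with $\lambda$ real and outside the spectrum. Then $\cK+\mathbb Rx$ is admissible. It has at most one additional node, equal to $2\sqrt\Lambda$ or $w(\lambda)$, respectively.
\item[(ii)] Let $w_0=w(-i)$. Some column $g$ of $(J+iI)^{-1}E$ satisfies
\[
\dist(g,\cK)\ge\|g\|\,\prod_{j\ge1}\Bigl|\frac{w_j-w_0}{w_j+\bar w_0}\Bigr|^{1/m}.
\]
\item[(iii)] If $a>0$ and $\omega=w(-2a)$, then
\[
n_-(J_\cK)\le\frac{a\dim\cK}{2\Lambda}+\frac{2a}\omega\sum_{j\ge1}\frac1{|\omega+w_j|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the first case $x+\Lambda Uv\in\cK$, so $U^Tx\in\cK$. In the second, (\ref{fac}) gives $(I-\zeta U)x\in\cK$, so $U^Tx-\zeta x\in\cK$.

(ii) The following calculation is the standard one for the characteristic function of a contraction \cite{NF}. Let $\Pi$ be the orthogonal projector onto $\cK$. Then $\Pi U=Z^T\Pi$ and $Z^TZ=I-EE^T$. Put $\zeta_0=\zeta(-i)$ and $\gamma=1-|\zeta_0|^2$. By (\ref{fac}), $(J+iI)^{-1}E$ is a scalar multiple of $G=\sqrt\gamma\,(I-\zeta_0U)^{-1}E$, whose columns are orthonormal. Moreover,
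\[
G^*(I-\Pi)G=I-\gamma E^T(I-\bar\zeta_0Z)^{-1}(I-\zeta_0Z^T)^{-1}E .
\]
We use $\det(I-XY)=\det(I-YX)$ and the identity
\[
(I-\zeta_0Z^T)(I-\bar\zeta_0Z)-\gamma(I-Z^TZ)=(Z-\zeta_0I)^*(Z-\zeta_0I).
\]
They give
\[
\det\bigl(G^*(I-\Pi)G\bigr)=\prod_{j\ge1}\Bigl|\frac{\zeta_j-\zeta_0}{1-\bar\zeta_0\zeta_j}\Bigr|^2
=\prod_{j\ge1}\Bigl|\frac{w_j-w_0}{w_j+\bar w_0}\Bigr|^2 .
\]
By Hadamard's inequality, some diagonal entry of $G^*(I-\Pi)G$ is at least the $m$th root of this determinant.

(iii) Put $r=\zeta(-2a)\in(0,1)$ and $X=(I-rZ)^{-1}$. Since $\|Z\|\le1$,
\[
J_\cK+2aI=\frac\Lambda r\bigl((1+r^2)I-rZ-rZ^T\bigr)\succeq\frac\Lambda r(I-rZ)(I-rZ^T)
\]
and
\[
(1-r^2)X^TX\preceq X^T(I-r^2Z^TZ)X=X+X^T-I .
\]
Consequently
\[
n_-(J_\cK)\le2a\operatorname{tr}\bigl((J_\cK+2aI)^{-1}\bigr)\le\frac{2ar}{\Lambda(1-r^2)}\sum_{j\ge1}\re\frac{1+r\zeta_j}{1-r\zeta_j}.
\]
With $t=\omega/(2\sqrt\Lambda)\in(0,1)$ we have
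\[
\frac r{1-r^2}\le\frac1{4t},\qquad
\frac{1+r\zeta_j}{1-r\zeta_j}=t+\frac{2\sqrt\Lambda\,(1-t^2)}{\omega+w_j}.
\]
Substitution proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Put $N'=N+3m$ and $\theta=\nu/(mL)$, and suppose that $N'\le\cN(mL)/51$. Let $a=0$ if $\theta<1$, and $a=\min\{\kappa/8,\theta/2\}$ otherwise. Then $8(1+a)\ge\min\{\kappa,1+\theta\}$, so
\begin{equation}\label{budget}
N'\le\tfrac1{18}\,mL\sqrt{\kappa(1+a)} .
\end{equation}
We take $\Lambda$ sufficiently large, depending only on $\kappa,a,m,N,N_0$.

\emph{Construction of the system.} The matrix $W$ will have smallest eigenvalue $-\kappa/4$ and largest eigenvalue $4\Lambda$, with fixed orthonormal eigenvectors $f_-$ and $f_+$. We set $T=I$, $W_2=\frac\kappa3I$ and $W_1=W+\frac\kappa3I$. These matrices are spd. Condition (\ref{kappa}) holds because
\[
\frac{|\lambda+2\kappa/3|}{|\lambda+i|}\le\sqrt{1+4\kappa^2/9}\le\kappa\qquad(\lambda\in\mathbb R).
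\]
It is known in advance which solves are refused. Every other nontrivial request amounts to asking for $\varphi(W)v$, where $\varphi(t)=t$ for a product and $\varphi(t)=1/(t-\lambda)$ for a solve. In the latter case $\lambda<-\kappa/4$ or $\lambda>4\Lambda$.

We maintain an admissible $\cK$, an isometry $\Phi:\cK\to\mathbb R^n$ and a subspace $\mathcal F\subset\mathbb R^n$, with $\Phi\cK$, $\mathcal F$, $f_-$ and $f_+$ mutually orthogonal. Initially $\mathcal F=\{0\}$, and $\cK$ is spanned by the columns of $E$ and of the real and imaginary parts of $(J-2iI)^{-1}E$. By (\ref{fac}) this space is admissible, with nodes $2\sqrt\Lambda$, $w(2i)$ and $w(-2i)$, each $m$ times. It contains the columns $\hat b_j$ of $(J^2+4I)^{-1}E$. We give the method $b_j=\Phi\hat b_j$.

To answer a request, write $v=\Phi v_1+v_2+c_-f_-+c_+f_+$, with $v_2$ orthogonal to $\Phi\cK$ and $f_\pm$. Add $v_2$ to $\mathcal F$ and $\varphi(J)v_1$ to $\cK$. Extend $\Phi$ isometrically, keeping its range orthogonal to $\mathcal F$ and $f_\pm$. Then return
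\[
\Phi\,\varphi(J)v_1+\varphi(0)v_2+\varphi(-\kappa/4)c_-f_-+\varphi(4\Lambda)c_+f_+ .
\]
When the method has returned $x_1,\dots,x_m$, we append $2m$ products and $2m$ solves that compute $r_j=b_j-Ax_j$ and $H^{-1}r_j$. Each request uses at most two new dimensions, so the assumption on $n$ leaves enough room.

With the final $\cK$ and $\Phi$, define
\[
W=\Phi J_\cK\Phi^T-\tfrac\kappa4f_-f_-^T+4\Lambda f_+f_+^T .
\]
Its extreme eigenvalues are as announced. Whenever $v_1$ and $\varphi(J)v_1$ both lie in $\cK$, we have $\varphi(J_\cK)v_1=\varphi(J)v_1$. So all the answers are correct for $W$. After identifying $\Phi\cK$ with $\cK$, they are also correct for the operator
\[
W_\infty=J\oplus0\oplus\operatorname{diag}(-\kappa/4,\,4\Lambda)\quad\text{on}\quad\mathcal H\oplus\mathcal F\oplus\mathbb R^2 .
\]

\emph{The inertia.} Let $\Sigma$ be the sum of $1/w_j$ over the real nodes. By Lemma~\ref{lem4}(i), (\ref{w}) and $a\le\kappa/8$, each of the at most $N+2m$ solves contributes at most $3/\sqrt\kappa$ when $\Lambda$ is large. There are at most $N_0+3m$ other real nodes, and they equal $2\sqrt\Lambda$. For large $\Lambda$, therefore,
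\begin{equation}\label{Sigma}
\Sigma\le\frac{3N'}{\sqrt\kappa}\le\tfrac16\,mL\sqrt{1+a},
\end{equation}
where we used (\ref{budget}).

If $a=0$, then $J\succeq0$ and $n_-(W)=1\le\nu$. If $a>0$, then $\omega\to\sqrt a$ as $\Lambda\to\infty$, while $\dim\cK\le N+N_0+7m$. Each of the $2m$ nonreal nodes has $|\omega+w_j|\ge\omega$. So Lemma~\ref{lem4}(iii) gives, for large $\Lambda$,
\[
n_-(W)\le1+5m+3\sqrt a\,\Sigma\le6m+\tfrac12\,mL\sqrt{a(1+a)}\le\nu .
\]
The last step uses $\nu\ge mL\ge12m$ and $a(1+a)\le\theta^2$. Thus the system belongs to the required class.

\emph{The residual.} Put $u=w(-2i)$, so that $w(2i)=\bar u$. As $\Lambda\to\infty$, we have $w_0^2\to i-a$ and $u^2\to2i-a$. We first estimate the factors in Lemma~\ref{lem4}(ii) at these limits. There $|w_0|\le|u|\le\sqrt2\,\im u$ and $\re u\,\im u=1$, so
\[
|(w_0+u)(w_0+\bar u)|=\bigl|i-a+\sqrt{a^2+4}+2w_0\re u\bigr|\le\sqrt5+2\sqrt2 .
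\]
The pair of nodes $u,\bar u$ therefore contributes the factor
\[
\frac{|w_0^2-u^2|\,|w_0^2-\bar u^2|}{|(w_0+u)(w_0+\bar u)|^2}\ge\frac3{(\sqrt5+2\sqrt2)^2}>\frac19 .
\]
For a real node $w>0$ we have
\[
\ln\Bigl|\frac{w+\bar w_0}{w-w_0}\Bigr|\le\frac{2w\re w_0}{|w-w_0|^2}\le\frac1w\cdot\frac{2\re w_0}{\sin^2(\arg w_0)} .
\]
In the limit, $\pi/4\le\arg w_0<\pi/2$ and $\re w_0\le(2(1+a))^{-1/2}$. So the coefficient of $1/w$ is strictly less than $3/\sqrt{1+a}$. Both strict inequalities persist for large $\Lambda$, independently of the real nodes. By Lemma~\ref{lem4}(ii) and (\ref{Sigma}), some column $g_j$ of $(J+iI)^{-1}E$ satisfies
\[
\dist(g_j,\cK)\ge\tfrac19\exp\Bigl(-\frac{3\Sigma}{m\sqrt{1+a}}\Bigr)\|g_j\|\ge\tfrac19e^{-L/2}\|g_j\| .
\]

The exact solution for $W_\infty$ is $\hat x_j=(J+iI)^{-1}\hat b_j$. The identity
\[
\frac3{(\lambda+i)(\lambda^2+4)}=\frac1{\lambda+i}-\frac{\lambda-i}{\lambda^2+4}
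\]
shows that $3\hat x_j-g_j\in\cK$. Also $\|g_j\|\ge3\|b_j\|$, because $\lambda^2+4\ge3|\lambda+i|$ for real $\lambda$. The $\mathcal H$-component of $x_j$ lies in $\cK$, so
\[
\|\hat x_j-x_j\|\ge\tfrac19e^{-L/2}\|b_j\| .
\]

Finally, $H=W+\frac53\kappa I$, and
\[
\kappa\le\lambda+\tfrac53\kappa\le2\kappa(\lambda^2+1)\qquad(\lambda\ge-\kappa/4).
\]
Because of the appended requests, $r_j^*H^{-1}r_j$ has the same value for $W$ and for $W_\infty$. Hence
\[
\|r_j\|_{H^{-1}}\ge\frac{\|\hat x_j-x_j\|}{\sqrt{2\kappa}}\ge\frac{e^{-L/2}}{9\sqrt2}\,\|b_j\|_{H^{-1}}>\varepsilon\|b_j\|_{H^{-1}} .
\]
This contradicts (\ref{goal}).
\end{proof}

\section{Examples}\label{sec5}

We evaluate the bounds for two model problems. No numerical experiments are reported.

\begin{example}
Consider $-\Delta u-Vu+i\delta u=f$ in a bounded domain in $\mathbb R^3$, with homogeneous Dirichlet conditions, $0\le V\le V_0$ and $0<\delta\le V_0$. This is a three-dimensional, variable-coefficient version of the Helmholtz example in \cite{APS}. For conforming finite elements, $W_1$ is the stiffness matrix, while $W_2$ and $T$ are the mass matrices with weights $V$ and $\delta$. By Lemma~\ref{lem1} we may take $\kappa=7+4V_0/\delta$. Then $H$ is an ordinary reaction--diffusion matrix.

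The Cwikel--Lieb--Rozenblum inequality \cite[Theorem XIII.12]{ReS} bounds the number of negative eigenvalues of $-\Delta-V$ on $\mathbb R^3$ by an absolute constant times $\int V^{3/2}$. By the min--max principle the same bound holds for $n_-(W)$. For bounded $\chi$ and $\varepsilon\le1/2$, GMRES therefore needs
\[
O\Bigl(\sqrt{(V_0/\delta)\,L\,\bigl(L+\textstyle\int V^{3/2}\bigr)}\Bigr)
\]
steps, uniformly in the mesh and the size of the domain. For fixed $V$ this grows as $\delta^{-1/2}$. The estimates of \cite{APS} grow as $\delta^{-2}$ for Methods I and II and as $\delta^{-1}$ for Method III. On a fixed small domain the positive eigenvalues are also sparse, and outlier estimates can then be better than all of these.
\end{example}

\begin{example}
The Helmholtz equation with wave number $k$ and an impedance boundary condition gives $A=K-k^2M+ikM_\Gamma$, where $M_\Gamma$ is the boundary mass matrix. Here $T$ is singular, so the analysis of the splitting methods does not apply. Condition (\ref{kappa}) says that the discrete inf--sup constant in the $k$-weighted $H^1$ norm is at least $1/\kappa$. Theorem~\ref{thm3} applies with the real Robin matrix $H=K+k^2M+\kappa kM_\Gamma$. For bounded $\chi$ it gives $O(\kappa L)$ steps per source, and a smaller order when the number of sources is much larger than $\nu/(\kappa L)$ and $\kappa$ is large.
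\end{example}

\section{Conclusion}\label{sec6}

For $\nu\ge1$ and small tolerances, the worst-case cost of reducing $m$ systems (\ref{sys}) to spd solves has order $\min\{\kappa mL,\sqrt{\kappa mL(\nu+mL)}\}$. A block GMRES method with one spectrally equivalent preconditioner for $W_1+W_2+\kappa T$ attains this order. Within the deterministic model of Section~\ref{sec4}, exact solves, inner iterations and adaptive parameters can improve only the constant. For spd $T$, the stationary splitting methods are robust precisely when the parallel sum constant $\kappa_*$ is bounded.

The upper bound assumes exact arithmetic and a known $\kappa$, and it does not count orthogonalization or storage. The lower bound does not apply to methods that read the matrix entries, such as sparse factorizations or coarse-grid solves with $A$. We have not determined whether it extends to randomized methods.

\end{document}
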